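\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathrm{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
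\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\PS}{\mathcal{P}_{\mathbb{S}}}
\newcommand{\PSp}{\mathcal{P}_{\mathbb{S}^\perp}}
\newcommand{\gs}{\gamma_{\mathrm{sl}}}
\newcommand{\ga}{\gamma_{\mathrm{av}}}
\newcommand{\mix}[1]{\Vert #1\Vert_{(q)}}
\DeclareMathOperator*{\av}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Exact Tensor Completion Governed by\\ the Lifting Constant of the Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how the sampling rate of transformed nuclear norm completion depends on the transform. The existing guarantee for arbitrary injective transforms has the factor $(\kappa^2+\rho^2)\log^2$, where $\kappa$ is the condition number of the transform and $\rho$ measures its largest entries. We replace this factor by a lifting constant times one logarithm, and we prove a converse for each individual transform. Under slice-wise incoherence and in sufficiently large dimensions, the two bounds differ by at most one logarithm for every invertible transform. At bounded rank and coherence, the rate of every slim transform is also determined up to logarithms. For tight frames, $\rho^2$ improves to $\rho$ under the earlier hypotheses. For Haar wavelets and framelets, a factor quadratic in the tube length becomes a constant under slice-wise incoherence. The converse also shows that the worst-case dependence on $\kappa$ and $\rho$ is the product $\kappa^2\rho$, so that the earlier additive bound cannot hold in full generality.
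\end{abstract}

\section{Introduction}

Videos, multispectral images and many other data sets are three-way arrays of which only some entries are observed. The remaining entries can be recovered only from some structure in the array, and low rank is the most widely used one.

Among the notions of tensor rank, the tubal rank of the t-SVD \cite{KM} is the closest to matrix rank. A linear transform $\T\in\C^{N_3\times n_3}$ is applied to every tube of an $n_1\times n_2\times n_3$ tensor, and the resulting frontal slices are asked to have low rank. One then minimizes the sum of their nuclear norms. Guarantees for this method were given for the discrete Fourier transform (DFT) by Zhang and Aeron \cite{ZA}, and were stated for orthogonal and unitary transforms by Lu, Peng and Wei \cite{LPW} and by Song, Ng and Zhang \cite{SNZ}.

In practice, slim transforms ($N_3>n_3$) such as framelets \cite{JNZH} often work better. The closest earlier work, by Ge, Chen, Chen and Jiang \cite{GCCJ}, treats every injective $\T$. Its main theorem asserts exact recovery at tubal rank $r$ when the sampling rate satisfies
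\begin{equation}\label{eq:old}
p\gtrsim\big(\kappa^2(\T)+\rho^2(\T)\big)\,\frac{\max(\mu,\nu)\,r}{\min(n_1,n_2)}\,\log^2\big(\kappa(\T)(n_1+n_2)N_3\big).
\end{equation}
Here $\mu,\nu$ are incoherence parameters, $\kappa(\T)$ is the condition number, and
$\rho(\T)=N_3\max(\Vert\T\Vert_\infty^2,\Vert\T^\dag\Vert_\infty^2)$. Related bounds for sparse vectors appear in \cite{KG,LLJY}.

For matrices ($n_3=N_3=1$) the optimal order is now known. The lower bound $\mu r\log(n)/n$ of Cand\`es and Tao \cite{CT} was approached in \cite{Gross,Recht,Chen,DC} and was recently attained by Hariri \cite{Hariri} and by Yan et al.\ \cite{Yan}. However, these results say nothing about the factor in \eqref{eq:old} that depends on $\T$, and this factor can be much larger than any logarithm. For Haar wavelets and framelets it has order $n_3^2$, so \eqref{eq:old} is vacuous for a cubic tensor. We know of no earlier lower bound that depends on the transform.

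In this paper we identify the quantity that governs this dependence and call it the lifting constant. Its linear version, multiplied by a single logarithm, gives a sufficient sampling rate (Theorem~\ref{thm:main}). The constant itself gives a necessary rate for every injective $\T$ (Theorem~\ref{thm:lower}). The two versions agree within a factor $4/\pi$ for square transforms, and a complementary guarantee covers the slim ones (Theorem~\ref{thm:all}). As a by-product, explicit transforms show that neither \eqref{eq:old} nor the transform-independent rate of \cite{SNZ} can hold as stated. The device that saves a logarithm is due to Yan et al.\ \cite{Yan}. Our contribution is the dependence on $\T$, in both directions.

Section 2 defines the lifting constants. Section 3 states the guarantees and the converse. Section 4 evaluates them on concrete transforms, and Section 5 concludes. The proofs are in the appendices.

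\section{Measuring a Transform by Its Lifts}

This section fixes notation and introduces the parameters that replace $\kappa$ and $\rho$.

\paragraph*{Notations}
A tensor $\cZ$ has frontal slices $\cZ_l$ and tubes $\cZ_{ij:}$. We put $\Vert\cZ\Vert=\max_l\Vert\cZ_l\Vert$ and $\Vert\cZ\Vert_*=\sum_l\Vert\cZ_l\Vert_*$. These norms are dual to each other. The norm $\Vert\cdot\Vert_\infty$ is the largest modulus of an entry, $\Vert\cdot\Vert_{s\mapsto t}$ is the operator norm from complex $\ell_s$ to $\ell_t$, and $\Vert\cdot\Vert_{S_q}$ is the Schatten norm. Standard basis vectors and tensors are written $\e_k$ and $\e_{ijk}$. The maps $T$ and $T^\h$ apply $\T$ and its adjoint $\T^\h$ to every tube, and $\T$ is always injective.

The indices $i,j,k,l$ range over $[n_1],[n_2],[n_3],[N_3]$, respectively. The symbol $\av_{l\in g}$ denotes the average over a set $g$. We abbreviate $n_{(1)}=\max(n_1,n_2)$, $n_{(2)}=\min(n_1,n_2)$ and $D=(n_1+n_2)N_3$.

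\subsection{Difficulties with the Existing Parameters}

For $\T=\mathbf I$, completion splits into $n_3$ matrix problems, and yet $\rho(\T)=n_3$. Rescaling a column of $\T$ is a change of variables that preserves the set of observed positions, and yet it can make $\kappa(\T)$ arbitrarily large. So neither parameter describes the difficulty of a given transform.

Entries are sampled in the original domain, while the size of a dual certificate is measured in the transform domain. What matters is therefore the cost, in the transform domain, of isolating the coordinates of the original domain.

\subsection{Lifting Constants}

\begin{definition}[\textbf{Lifting constant}]
A \emph{lift} of $\z\in\C^{N_3}$ is a family $\w_1,\dots,\w_{n_3}\in\C^{N_3}$ with $\T^\h\w_k=(\T^\h\z)_k\,\e_k$ for all $k$. The lifting constant of $\T$ is
\[
\Gamma(\T)=\max_{\Vert\z\Vert_\infty\le1}\ \min_{(\w_k)\text{ a lift of }\z}\ \max_l\sum_k|\w_k(l)|^2 .
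\]
\end{definition}

Lifts exist because $\T^\h$ is onto. The main theorem uses lifts that depend linearly on $\z$. It also allows the incoherence to be averaged over groups of slices.

\begin{definition}[\textbf{Linear lifting constant}]\label{def:gamma}
Let $\Pi$ be a partition of $[N_3]$. We denote by $\gamma_\Pi(\T)$ the least $\gamma$ for which there are matrices $\Q_k\in\C^{N_3\times N_3}$ with $\T^\h\Q_k=\e_k\e_k^\h\T^\h$ and a row-stochastic matrix $(\pi_{gh})_{g,h\in\Pi}$ such that, for all $g\in\Pi$, $l\in g$ and $\z\in\C^{N_3}$,
\begin{align}
\sum_k|(\Q_k\z)_l|^2&\le\gamma\sum_{h\in\Pi}\pi_{gh}\av_{l'\in h}|z_{l'}|^2,\label{eq:C1}\\
\max_k|(\Q_k\z)_l|^2&\le\gamma^2\sum_{h\in\Pi}\pi_{gh}\Big(\av_{l'\in h}|z_{l'}|\Big)^2.\label{eq:C2}
\end{align}
We write $\gs$ when $\Pi$ consists of single slices, and $\ga$ when $\Pi$ has only one group.
\end{definition}

The least value exists by compactness. Neither definition involves the tensor to be recovered. The following properties are proved in Appendix~\ref{app:const}.

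\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $1\le\Gamma(\T)\le\gs(\T)\le\gamma_\Pi(\T)$ for every $\Pi$.
\item If $\mathbf L\T=\mathbf I$, then $\gs(\T)\le\frac4\pi\max_l\Vert\T\diag(\mathbf L\e_l)\Vert_{2\mapsto1}^2$. For square $\T$,
\[
\Gamma(\T)=\max_l\Vert\T\diag(\T^{-1}\e_l)\Vert_{2\mapsto1}^2,\qquad\text{so that}\qquad\gs(\T)\le\tfrac4\pi\,\Gamma(\T).
\]
\item $\ga(\T)\le\max(1,\Vert\T\Vert^2)\,\rho(\T)$. If $\T$ is a tight frame, that is, $\T^\h\T$ is a multiple of $\mathbf I$, then $\ga(\T)\le\rho(\T)$.
\item Multiplying the columns of $\T$ by nonzero scalars changes none of these constants. If $\T$ is obtained by stacking injective transforms $\T_1,\dots,\T_J$, then $\gs(\T)\le\max_u\gs(\T_u)$.
\end{enumerate}
\end{proposition}

\section{Exact Completion Guarantee and Its Converse for Arbitrary Linear Transforms}

We now show that the lifting constants control the sampling rate from both sides.

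\subsection{The Optimization Program}

Fix a nonzero tensor $\cM\in\C^{n_1\times n_2\times n_3}$. Let $\Omega\sim\mathrm{Ber}(p)$ contain each position independently with probability $p$, and let $\mathcal S_\Omega$ set the entries outside $\Omega$ to zero. As in \cite{GCCJ}, the program is
\begin{equation}\label{eq:prog}
\min_{\mathcal X}\ \Vert T(\mathcal X)\Vert_*\quad\text{s.t.}\quad\mathcal S_\Omega(\mathcal X)=\mathcal S_\Omega(\cM).
\end{equation}

\subsection{Tensor Incoherence Conditions}

Let $T(\cM)_l=\mathbf U_l\mathbf S_l\mathbf V_l^\h$ be compact SVDs. The tubal rank $r$ is the largest rank of these slices. Let $\cE$ be the tensor with slices $\mathbf U_l\mathbf V_l^\h$, and define the leverage scores $u_{il}=\Vert\mathbf U_l^\h\e_i\Vert_2^2$ and $v_{jl}=\Vert\mathbf V_l^\h\e_j\Vert_2^2$.

\begin{definition}[\textbf{Tensor incoherence conditions}]
The tensor $\cM$ is \emph{$(\Pi,\mu)$-incoherent} if
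\begin{equation}\label{eq:inc}
\av_{l\in g}u_{il}\le\frac{\mu r}{n_1},\qquad\av_{l\in g}v_{jl}\le\frac{\mu r}{n_2}\qquad\text{for all $i$, $j$ and $g\in\Pi$.}
\end{equation}
When $\Pi$ consists of single slices, we call $\cM$ \emph{slice-wise $\mu$-incoherent}.
\end{definition}

The case of one group is the weakest, and it follows from the first pair of conditions in \cite{GCCJ}. The second pair in that paper is $\sum_l|T_{lk}|^2u_{il}\le\nu r\Vert\T\Vert_{1\mapsto2}^2/n_1$ and its analogue for $v_{jl}$. We do not need it.

\subsection{Exact Completion Guarantee}

Below, $c_0$ is an absolute constant and $\delta\in(0,1)$.

\begin{theorem}\label{thm:main}
Suppose that $\cM$ is $(\Pi,\mu)$-incoherent and
\begin{equation}\label{eq:rate}
p\ge c_0\,\gamma_\Pi(\T)\,\frac{\mu r}{n_{(2)}}\,\log\frac D\delta .
\end{equation}
Then $\cM$ is the unique solution of \eqref{eq:prog} with probability at least $1-\delta$.
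\end{theorem}

Combining this with Proposition~\ref{prop:basic}(c) gives a bound in the parameters of \eqref{eq:old}.

\begin{corollary}\label{cor:old}
Suppose that \eqref{eq:inc} holds with one group. Then the conclusion of Theorem~\ref{thm:main} holds when
\[
p\ge c_0\max(1,\Vert\T\Vert^2)\,\rho(\T)\,\frac{\mu r}{n_{(2)}}\,\log\frac D\delta .
\]
For tight frames, the factor $\max(1,\Vert\T\Vert^2)$ can be dropped.
\end{corollary}

The converse holds for each transform separately.

\begin{theorem}\label{thm:lower}
Let $\T$ be injective, $n_1=n_2=n$ and $\mu\ge1$. Suppose that $b=n/(\mu r)$ is an integer with $b\ge2$. There is a slice-wise $\mu$-incoherent tensor $\cM$ of tubal rank $r$ such that, whenever $p\le1/2$ and
\begin{equation}\label{eq:lower}
p\le\frac{\mu r}{36\,n}\left(\min\Big\{\Gamma(\T),\frac{\sqrt b}{n_3}\Big\}+\log\frac n\mu\right),
\end{equation}
the probability that $\cM$ solves \eqref{eq:prog} is at most $\exp(-\sqrt{n/\mu})$.
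\end{theorem}

For slim transforms we do not know whether $\gs$ is comparable to $\Gamma$. The next theorem shows that $\Gamma$ itself suffices, at the price of a second logarithm and a joint incoherence term.

\begin{theorem}\label{thm:all}
Suppose that $\cM$ is slice-wise $\mu$-incoherent. Then the conclusion of Theorem~\ref{thm:main} holds when
\[
p\ge c_0\,\Gamma(\T)\Big(\frac{\mu r}{n_{(2)}}+n_{(1)}\Vert\cE\Vert_\infty^2\Big)\log^2\frac D\delta .
\]
Since $|\cE_{ijl}|^2\le u_{il}v_{jl}$, the bracket is at most $2(\mu r)^2/n_{(2)}$.
\end{theorem}

\begin{remark}[\textbf{Comparison with the existing results}]
Suppose that $\T$ is a tight frame or that $\Vert\T\Vert\le1$. Relative to \eqref{eq:old}, Corollary~\ref{cor:old} then replaces $\kappa^2+\rho^2$ by $\rho$ and $\max(\mu,\nu)$ by $\mu$. It also removes one logarithm, and removes $\kappa$ from the other. Under the normalization $\sigma_{\min}(\T)=1$, the factor for a general transform is $\kappa^2\rho$, and Section~\ref{sec:bad} shows that this product is necessary. For $n_3=N_3=1$, Theorem~\ref{thm:main} gives the optimal matrix rate of \cite{Hariri,Yan}.
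\end{remark}

\begin{remark}[\textbf{Sharpness}]
In the setting of Theorem~\ref{thm:lower}, let $\mu$ be bounded and $b\ge(n_3\Gamma(\T))^2$. For every invertible $\T$, the rate needed for the hardest slice-wise incoherent tensor lies between constant multiples of
\[
\big(\Gamma(\T)+\log n\big)\frac{\mu r}n\qquad\text{and}\qquad\Gamma(\T)\log n\,\frac{\mu r}n,
\]
as long as these rates are below $1/2$. For every slim $\T$ and bounded $\mu r$, Theorems~\ref{thm:lower} and~\ref{thm:all} determine this rate within a factor $O(\log^2D)$.
\end{remark}

\subsection{Roadmap and Main Challenges of the Proof}

Proposition~\ref{prop:opt} reduces uniqueness to the existence of certain chains of residuals, and Proposition~\ref{prop:cert} constructs them. The construction is the U-statistic certificate of Yan et al.\ \cite{Yan}. Following them, we write the term of degree $t$ as an average of golfing products \cite{Gross} with $t$ batches, and we iterate a Rosenthal inequality at a moment of order $\log(D/\delta)/t$. This choice of moments goes back to \cite{CT}, and the use of row and column norms to \cite{Chen}. The particular lift given by $\T^\dag$ is implicit in \cite{LLJY,GCCJ}.

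Three points require new arguments. First, the usual near-isometry on the tangent space is a statement about the Frobenius norm, and it brings in $\kappa(\T)$. We avoid it by running the certificate construction from every basis tensor as well as from $\cE$. Second, the residual map mixes the slices and is not self-adjoint. We show that it contracts, in expectation, a mixed norm whose weights are built from the matrix $\pi$ of Definition~\ref{def:gamma} (Lemma~\ref{lem:step}). Third, the converse has to exclude all dual certificates. We show that any certificate, restricted to a sparsely sampled row, produces a lift.

\section{Examples and Analysis}

We first evaluate the guarantee for common transforms and then exhibit transforms that need many samples.

\subsection{Fourier, Wavelet and Framelet Transforms}

\emph{Flat tight frames.} The first $n_3$ columns of a unitary DFT or Hadamard matrix have $\rho=1$, and those of an orthogonal discrete cosine matrix have $\rho\le2$. Hence $\ga\le2$ in these cases. This remains true after any rescaling of the columns, however large $\kappa$ becomes.

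\emph{Haar wavelets.} Let $\T$ be the orthogonal Haar matrix, for which $\rho(\T)=n_3/2$. Each row has modulus $|I|^{-1/2}$ on a dyadic interval $I$ with $|I|\ge2$ and vanishes elsewhere. Let $\x$ be a unit vector supported on $I$. Its coefficients on the constant vector and on the $|I|-1$ wavelets supported in $I$ have $\ell_1$ norm at most $|I|^{1/2}$. For $t\ge1$, its coefficient on the wavelet whose support contains $I$ and has length $2^t|I|$ has modulus at most $2^{-t/2}$. All other coefficients vanish. So $\Vert\T\x\Vert_1\le|I|^{1/2}+1+\sqrt2$, and Proposition~\ref{prop:basic}(b) gives
\[
\gs(\T)\le\tfrac4\pi\big(2+2^{-1/2}\big)^2<10 .
\]

\emph{Framelets.} If $\T^\h\T=\mathbf I$, then $\Vert\diag(\T^\h\e_l)\Vert_{2\mapsto1}=\Vert\T^\h\e_l\Vert_2\le1$. Proposition~\ref{prop:basic}(b) therefore gives $\gs(\T)\le\frac4\pi\Vert\T\Vert_{1\mapsto1}^2$. An undecimated periodic framelet transform is a matrix of this kind, obtained by stacking the circular convolutions with fixed finite filters $\mathbf f_1,\dots,\mathbf f_J$. Thus $\gs(\T)\le\frac4\pi(\sum_u\Vert\mathbf f_u\Vert_1)^2$ for every $n_3$, while $\rho(\T)$ grows linearly in $n_3$.

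In the last two cases, slice-wise incoherent tensors are recovered at a rate of order $\mu r\log(D)/n_{(2)}$. For comparable incoherence parameters, this is smaller than \eqref{eq:old} by a factor of order $n_3^2\log D$. In the setting of Theorem~\ref{thm:lower}, it is optimal up to a constant when $\log D=O(\log(n/\mu))$.

\subsection{Transforms That Need Many Samples}\label{sec:bad}

\begin{proposition}\label{prop:bad}
For every $\kappa\in\{1,2,4,\dots\}$ and every integer $s\ge2$, there is a real square matrix $\T$ of order $n_3=\kappa^2s$ with
\[
\sigma_{\min}(\T)=1,\qquad\Vert\T\Vert=\kappa,\qquad\rho(\T)\le4s,\qquad\Gamma(\T)\ge\kappa^2s/6 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:const}. Apply Theorem~\ref{thm:lower} to this transform with $\mu=r=1$ and $n=n_3^4$. All leverage scores are at most $1/n$, so the conditions of \cite{GCCJ} hold with $\mu=\nu=1$. Nevertheless, recovery fails with probability at least $1-e^{-\sqrt n}$ whenever
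\[
p\le\frac{\kappa^2s}{216\,n}.
\]
So the factor $\kappa^2\rho$ in Corollary~\ref{cor:old} is necessary, up to the logarithm. Two special cases concern earlier statements.

For $s=\kappa$, failure persists up to a rate of order $\kappa^3/n$, whereas \eqref{eq:old} asks only for $O(\kappa^2\log^2(\kappa)/n)$. Hence \eqref{eq:old} cannot hold with absolute constants for all injective transforms. In the last display of \cite[Appendix~A]{GCCJ}, the product $N_3\Vert\T^\dag\Vert_\infty^2\Vert\T\Vert^2$ is bounded by $\kappa^2+\rho^2$, and our example violates this step.

For $\kappa=1$, the transform is orthogonal and failure persists up to a rate of order $n_3/n$. The main theorem of \cite{SNZ} would give recovery of this tensor at rate $O(\log(n_3)/n)$. It is stated for samples of fixed size, which makes no difference because success is monotone in $\Omega$. So that theorem needs a restriction on the unitary transform.

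\subsection{What Can a Slim Transform Gain?}

For a square transform each vector has only one lift, while a slim transform offers an affine space of lifts to choose from. By Proposition~\ref{prop:basic}(d), stacking transforms with any nonzero weights never raises $\gs$ above that of the worst component.

Adding rows can also lower the constant a great deal. Given $\T$, let $\mathbf\Lambda=\diag(\Vert\T\e_k\Vert_1)_k$ and let $\T'$ be $\T$ stacked on $\mathbf\Lambda$. The left inverse $[\,\mathbf 0\ \ \mathbf\Lambda^{-1}]$ gives $\gs(\T')\le16/\pi$. This helps when the original slices are also of low rank and incoherent, as they are for the tensor constructed in Theorem~\ref{thm:lower}. On the other hand, the logarithmic term in \eqref{eq:lower} is present for every $\T$. No amount of redundancy brings the worst-case rate below that of matrix completion.

\section{Conclusion}

The dependence of transformed nuclear norm completion on the transform is described by the cost of lifting the coordinate projections to the transform domain. This cost gives a guarantee with one logarithm and a converse for every injective transform. It is bounded for Fourier, cosine, Haar and framelet transforms, and it can be as large as $\kappa^2\rho$ in general.

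\appendix
\vskip 0.2in
\noindent\textbf{\Large Appendices}
\medskip

Appendix~\ref{app:main} proves the main theorem, using a lemma that is proved in Appendix~\ref{app:lemma}. Appendices~\ref{app:lower} and~\ref{app:all} prove Theorems~\ref{thm:lower} and~\ref{thm:all}. Appendix~\ref{app:const} bounds the lifting constants, and Appendix~\ref{app:lim} lists the limitations.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The theorem follows from Propositions~\ref{prop:opt} and~\ref{prop:cert}. Put
\[
\theta=\frac{\mu r}{n_{(2)}},\qquad K=\lceil3\log(D/\delta)\rceil\le5\log(D/\delta).
\]
Since $D\ge2$ and $K\le e^K$, we have
\begin{equation}\label{eq:K}
4^K\ge D^3,\qquad KD^4e^{-4K}\le e^{-K}\le\delta/2 .
\end{equation}
Define projections slice by slice:
\[
(\cP_1\cZ)_l=\mathbf U_l\mathbf U_l^\h\cZ_l,\qquad(\cP_2\cZ)_l=\cZ_l\mathbf V_l\mathbf V_l^\h,\qquad\cP_3=\cP_1\cP_2 .
\]
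The orthogonal projection onto the tangent space is $\PS=\cP_1+\cP_2-\cP_3$, and $\PSp$ is the complementary projection.

\subsection{Optimality Condition}

The \emph{test tensors} are $\cE$ and the tensors $\e_{ijl}/D$. There are at most $D^2$ of them. A \emph{chain} for a test tensor $\cG_0$ is a sequence $\cG_1,\dots,\cG_K$ such that
\begin{equation}\label{eq:chain}
T^\h(\cG_t-\PS\cG_{t-1})\text{ is supported on }\Omega\quad\text{and}\quad\Vert\cG_t\Vert\le4^{-t}\qquad(1\le t\le K).
\end{equation}

\begin{proposition}\label{prop:opt}
If every test tensor has a chain, then $\cM$ is the unique solution of \eqref{eq:prog}.
\end{proposition}

\begin{proof}
Let $\mathcal H$ vanish on $\Omega$, and put $\hH=T(\mathcal H)$. Along a chain,
\[
\langle\cG_{t-1},\PS\hH\rangle=\langle\cG_t,\hH\rangle=\langle\cG_t,\PS\hH\rangle+\langle\cG_t,\PSp\hH\rangle .
\]
Summing over $t$ shows that every test tensor satisfies
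\[
|\langle\cG_0,\PS\hH\rangle|\le\eta:=\tfrac13\Vert\PSp\hH\Vert_*+4^{-K}\Vert\PS\hH\Vert_* .
\]
In particular, every entry of $\PS\hH$ has modulus at most $D\eta$. Hence $\Vert\PS\hH\Vert_*\le n_1n_2N_3D\eta\le D^3\eta/4$. Substituting this in the definition of $\eta$ and using \eqref{eq:K} gives $\eta\le\frac49\Vert\PSp\hH\Vert_*$.

The subgradient inequality for the nuclear norm, applied in each slice, now gives
\[
\Vert T(\cM+\mathcal H)\Vert_*-\Vert T(\cM)\Vert_*\ge\operatorname{Re}\langle\cE,\PS\hH\rangle+\Vert\PSp\hH\Vert_*\ge\tfrac59\Vert\PSp\hH\Vert_* .
\]
If the right side is zero, then $\eta=0$ and so $\PS\hH=0$ as well. In that case $\hH=0$, and $\mathcal H=0$ because $\T$ is injective.
\end{proof}

\subsection{Constructing the Dual Certificate}

\begin{proposition}\label{prop:cert}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$ every test tensor has a chain.
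\end{proposition}

We first set up the construction. Let $\gamma=\gamma_\Pi(\T)$, take $\Q_k$ and $\pi$ from Definition~\ref{def:gamma}, and put $d=n_1n_2n_3$. For a position $a=(i,j,k)$, let $\cQ_a\cZ$ be the tensor whose tube $(i,j)$ is $\Q_k\cZ_{ij:}$ and whose other tubes are zero. Then $T^\h\cQ_a\cZ=(T^\h\cZ)_a\e_a$. The operator
\[
\Delta_a=\sum_{a'}\cQ_{a'}-d\,\cQ_a
\]
has mean zero when $a$ is uniform, and it satisfies
\begin{equation}\label{eq:support}
T^\h(\Delta_a\cZ-\cZ)=-d\,(T^\h\cZ)_a\,\e_a .
\end{equation}

Define a row vector of weights on $\Pi$ by $\omega=\sum_{t\ge0}2^{-t}\mathbf 1^{\mathrm T}\pi^t$. Since $\pi$ is row-stochastic,
\begin{equation}\label{eq:omega}
\omega_g\ge1,\qquad\sum_g\omega_g=2|\Pi|\le2N_3,\qquad\sum_g\omega_g\pi_{gh}\le2\omega_h .
\end{equation}
The norm that we iterate is given by
\[
\mix{\cZ}^q=\sum_{g\in\Pi}\omega_g\bigg[\sum_i\Big(\av_{l\in g}\Vert\e_i^\h\cZ_l\Vert_2^2\Big)^{q/2}+\sum_j\Big(\av_{l\in g}\Vert\cZ_l\e_j\Vert_2^2\Big)^{q/2}\bigg].
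\]
Call $\cZ$ \emph{one-sided} if $\cZ=\cP_1\cZ$ or $\cZ=\cP_2\cZ$. Every tensor in the range of $\cP_1$, $\cP_2$ or $\cP_3$ is one-sided.

\begin{lemma}\label{lem:step}
Let $q$ be a positive multiple of $4$. Let $\bar\Delta$ be the average of $\Delta_a$ over $m$ independent uniform positions, and put $p'=m/d$. Suppose that $\varepsilon:=9\sqrt{q\gamma\theta/p'}\le1$. Then every fixed one-sided $\cZ$ satisfies
\[
\E\mix{\cP_c\bar\Delta\cZ}^q\le\varepsilon^q\mix{\cZ}^q\quad(c=1,2,3),\qquad
\E\Vert\bar\Delta\cZ\Vert^q\le N_3\,\varepsilon^q\theta^{-q/2}\mix{\cZ}^q .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
By \eqref{eq:rate} we have $p\ge C\gamma\theta K$, where $C=c_0/5$ is as large as we wish.

\emph{Step 1: two lower bounds on $\theta$.} Some slice has $\sum_iu_{il}\ge1$. So \eqref{eq:inc} gives $\theta\ge1/(n_1N_3)\ge1/D$.

Next, $\av_{l\in h}|\cE_{ijl}|\le\av_{l\in h}\sqrt{u_{il}v_{jl}}\le\theta$. By \eqref{eq:C2}, this implies $\Vert\cQ_a\cE\Vert\le\gamma\theta$. Since $T^\h\sum_a\cQ_a=T^\h$,
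\[
\Vert T(\cM)\Vert_*=\langle\cE,T(\cM)\rangle=\sum_a\langle\cQ_a\cE,T(\cM)\rangle\le d\gamma\theta\,\Vert T(\cM)\Vert_* .
\]
Hence $d\gamma\theta\ge1$, and so $pd\ge CK$.

\emph{Step 2: sampling with replacement.} Let $a_1,a_2,\dots$ be independent uniform positions, and let $s'$ be an independent Poisson variable of mean $pd$. The set $\{a_1,\dots,a_{s'}\}$ has law $\mathrm{Ber}(1-e^{-p})$, so it can be coupled to lie inside $\Omega$. Put $s=\lceil pd/2\rceil\ge K$. The Poisson lower tail gives $\mathbb P(s'<s)\le e^{-pd/8}\le e^{-K}\le\delta/2$. Outside this event, $a_1,\dots,a_s\in\Omega$.

\emph{Step 3: the chain.} Fix a test tensor $\cG_0$. For $1\le t\le K$, let $\cG_t$ be the average of
\[
\Delta_{a_{u_t}}\PS\cdots\Delta_{a_{u_1}}\PS\,\cG_0
\]
over all ordered tuples of distinct indices $u_1,\dots,u_t\in[s]$. If the leftmost factor is omitted, the same average equals $\PS\cG_{t-1}$. By \eqref{eq:support}, the support condition in \eqref{eq:chain} therefore holds whenever $a_1,\dots,a_s\in\Omega$.

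\emph{Step 4: moments.} Fix $t$, and put $m=\lfloor s/t\rfloor\ge pd/(4t)$ and $q=4\lceil K/t\rceil\le8K/t$. The quantity $\varepsilon$ of Lemma~\ref{lem:step} then satisfies $\varepsilon\le9\sqrt{32/C}\le1/(12e)$ for large $C$.

Permute $[s]$ uniformly at random, cut the first $tm$ indices into $t$ batches of size $m$, and let $\bar\Delta_1,\dots,\bar\Delta_t$ be the batch averages. Expanding the product shows that $\cG_t$ is the expectation of $\bar\Delta_t\PS\cdots\bar\Delta_1\PS\cG_0$ over the permutation. For each fixed permutation the batches are independent. By Jensen's inequality, it suffices to bound the $q$th moment of this product for independent batches.

Write each $\PS$ as $\cP_1+\cP_2-\cP_3$. Up to signs, this gives $3^t$ terms $\bar\Delta_t\cP_{c_t}\cdots\bar\Delta_1\cP_{c_1}\cG_0$. In $\cP_{c_1}\cG_0$, each group average of squared row or column norms is at most $\theta$. For $\cG_0=\cE$ this follows from $\cP_{c_1}\cE=\cE$ and \eqref{eq:inc}. For the other test tensors it follows from $\Vert\cG_0\Vert_{\mathrm F}^2=D^{-2}\le\theta$. Thus $\mix{\cP_{c_1}\cG_0}^q\le2D\theta^{q/2}$ by \eqref{eq:omega}.

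In each term, condition on the earlier batches and apply the second bound of Lemma~\ref{lem:step} to the last batch. Then apply the first bound $t-1$ times in the same way. Minkowski's inequality over the $3^t$ terms gives
\[
\E\Vert\cG_t\Vert^q\le2DN_3\,(3\varepsilon)^{tq}\le D^2(3\varepsilon)^{tq}.
\]
Since $tq\ge4K$, Markov's inequality yields
\[
\mathbb P\big(\Vert\cG_t\Vert>4^{-t}\big)\le D^2(12\varepsilon)^{tq}\le D^2e^{-4K}.
\]
By \eqref{eq:K}, the union of these events over all $t$ and all test tensors has probability at most $\delta/2$. Together with Step 2, this proves the proposition.
\end{proof}

\section{Proof of the Norm-bounding Lemma}\label{app:lemma}

\begin{theorem}[Matrix Rosenthal inequality {\cite[Corollary 7.4]{MJCFT}}]
Let $q$ be a positive multiple of $4$, and let $\mathbf Y_u$ be finitely many independent centered Hermitian random matrices with finite $q$th moments. Then
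\[
\Big(\E\Big\Vert\sum_u\mathbf Y_u\Big\Vert_{S_q}^q\Big)^{1/q}\le\sqrt q\,\Big\Vert\Big(\sum_u\E\mathbf Y_u^2\Big)^{1/2}\Big\Vert_{S_q}+q\Big(\sum_u\E\Vert\mathbf Y_u\Vert_{S_q}^q\Big)^{1/q}.
\]
\end{theorem}

We use the following consequence. Let $\mathbf X_a$ be fixed matrices of a common size, indexed by the $d$ positions. For independent uniform positions $a_1,\dots,a_m$, put $\mathbf Y_u=(\sum_a\mathbf X_a-d\mathbf X_{a_u})/m$. With $p'=m/d$,
\[
\sum_u\E\mathbf Y_u\mathbf Y_u^\h\preceq\frac1{p'}\sum_a\mathbf X_a\mathbf X_a^\h,\qquad
\sum_u\E\Vert\mathbf Y_u\Vert_{S_q}^q\le2^q(p')^{1-q}\sum_a\Vert\mathbf X_a\Vert_{S_q}^q,
\]
and the first bound also holds for the adjoints. Applying the theorem to the Hermitian dilations gives
\begin{equation}\label{eq:ros}
\E\Big\Vert\sum_u\mathbf Y_u\Big\Vert_{S_q}^q\le4^q\Big[(q/p')^{q/2}\,V+q^q(p')^{1-q}\sum_a\Vert\mathbf X_a\Vert_{S_q}^q\Big].
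\end{equation}
Here $V$ is the larger of $\tr[(\sum_a\mathbf X_a\mathbf X_a^\h)^{q/2}]$ and $\tr[(\sum_a\mathbf X_a^\h\mathbf X_a)^{q/2}]$. When the $\mathbf X_a$ are vectors, $V=(\sum_a\Vert\mathbf X_a\Vert_2^2)^{q/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put
\[
\Lambda=4^q\big[(q/p')^{q/2}+q^q(p')^{1-q}(\gamma\theta)^{q/2-1}\big]=4^q(q/p')^{q/2}\big[1+q\,(q\gamma\theta/p')^{q/2-1}\big].
\]
We have $q\gamma\theta\le p'$, and $4(1+q)4^q\le9^q$ for $q\ge4$. Therefore
\begin{equation}\label{eq:Lambda}
4\Lambda(\gamma\theta)^{q/2}\le\varepsilon^q .
\end{equation}

\emph{Step 1: deterministic bounds.} Fix $g\in\Pi$. For $a=(i,j,k)$ and $l\in g$, let $W_{al}=(\Q_k\cZ_{ij:})_l$. Define
\[
\sigma_{ij}=\gamma\sum_h\pi_{gh}\av_{l\in h}|\cZ_{ijl}|^2,\qquad\tau_{ij}=\max_{k,\ l\in g}|W_{(i,j,k)l}|^2,
\]
\[
\alpha_i=\sum_j\sigma_{ij},\qquad\beta_j=\sum_i\sigma_{ij},\qquad\Sigma_g=\sum_i\alpha_i^{q/2}+\sum_j\beta_j^{q/2}.
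\]
Condition \eqref{eq:C1} says that $\sum_k|W_{(i,j,k)l}|^2\le\sigma_{ij}$ for every $l\in g$. Jensen's inequality for the weights $\pi_{gh}$, followed by \eqref{eq:omega}, gives
\begin{equation}\label{eq:Sigma}
\sum_g\omega_g\Sigma_g\le2\gamma^{q/2}\mix{\cZ}^q .
\end{equation}

If $\cZ=\cP_2\cZ$, then $|\cZ_{ijl}|\le\Vert\e_i^\h\cZ_l\Vert_2\sqrt{v_{jl}}$. By Cauchy--Schwarz and \eqref{eq:inc},
\[
\Big(\av_{l\in h}|\cZ_{ijl}|\Big)^2\le\theta\av_{l\in h}\Vert\e_i^\h\cZ_l\Vert_2^2 .
\]
Condition \eqref{eq:C2} then gives $\tau_{ij}\le\gamma\theta\alpha_i$. If $\cZ=\cP_1\cZ$, the same argument gives $\tau_{ij}\le\gamma\theta\beta_j$. In both cases,
\begin{equation}\label{eq:tau}
\sum_{i,j}\tau_{ij}^{q/2-1}\sigma_{ij}\le(\gamma\theta)^{q/2-1}\Sigma_g .
\end{equation}

\emph{Step 2: the spectral norm.} For $l\in g$, apply \eqref{eq:ros} to $\mathbf X_a=W_{al}\e_i\e_j^\h$. The resulting sum is $(\bar\Delta\cZ)_l$. The two variance matrices are diagonal, with entries at most $\alpha_i$ and $\beta_j$ respectively, so $V\le\Sigma_g$. Also, $\sum_a|W_{al}|^q$ is at most the left side of \eqref{eq:tau}. Hence $\E\Vert(\bar\Delta\cZ)_l\Vert^q\le\Lambda\Sigma_g$. Summing over all slices and using $\omega_g\ge1$ gives
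\[
\E\Vert\bar\Delta\cZ\Vert^q\le N_3\Lambda\sum_g\omega_g\Sigma_g .
\]
By \eqref{eq:Sigma} and \eqref{eq:Lambda}, this proves the second assertion.

\emph{Step 3: the mixed norm.} Write $(\cP_c\cG)_l=\mathbf A_l\cG_l\mathbf B_l$, where $\mathbf A_l$ and $\mathbf B_l$ are orthogonal projections. Fix a row index $i'$. Concatenate row $i'$ of the slices $l\in g$ of $\cP_c\cQ_a\cZ$, and divide by $\sqrt{|g|}$. Call the resulting vector $\mathbf X_a^{i'}$. For $a=(i,j,k)$, its squared length is
\[
f_{ai'}=\av_{l\in g}|W_{al}|^2\,|\mathbf A_l(i',i)|^2\,\Vert\mathbf B_l\e_j\Vert_2^2 .
\]

For $c\in\{1,3\}$ we have $\mathbf A_l=\mathbf U_l\mathbf U_l^\h$, and we put $C_{i'i}=\av_{l\in g}|\mathbf A_l(i',i)|^2$. For $c=2$ we have $\mathbf A_l=\mathbf I$ and $\Vert\mathbf B_l\e_j\Vert_2^2=v_{jl}$, and we put $\mathbf C=\theta\mathbf I$. In both cases
\[
\av_{l\in g}|\mathbf A_l(i',i)|^2\Vert\mathbf B_l\e_j\Vert_2^2\le C_{i'i}\qquad\text{for every }j .
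\]
The matrix $\mathbf C$ is symmetric and nonnegative, and its row sums are at most $\theta$ by \eqref{eq:inc}. So its norm on $\ell_{q/2}$ is at most $\theta$. Summing first over $k$ and then over $j$ gives $\sum_af_{ai'}\le\sum_iC_{i'i}\alpha_i$. Therefore
\begin{equation}\label{eq:var}
\sum_{i'}\Big(\sum_af_{ai'}\Big)^{q/2}\le\theta^{q/2}\Sigma_g .
\end{equation}

Next, $\av_{l\in g}\Vert\mathbf A_l\e_i\Vert_2^2\Vert\mathbf B_l\e_j\Vert_2^2\le\theta$. So the quantity $F_a=\sum_{i'}f_{ai'}$ satisfies $F_{(i,j,k)}\le\theta\tau_{ij}$ and $\sum_kF_{(i,j,k)}\le\theta\sigma_{ij}$. By \eqref{eq:tau},
\begin{equation}\label{eq:high}
\sum_{i'}\sum_af_{ai'}^{q/2}\le\sum_aF_a^{q/2}\le\theta^{q/2}(\gamma\theta)^{q/2-1}\Sigma_g .
\end{equation}

Apply \eqref{eq:ros} to the family $(\mathbf X_a^{i'})_a$ and sum over $i'$. By \eqref{eq:var} and \eqref{eq:high},
\[
\E\sum_{i'}\Big(\av_{l\in g}\Vert\e_{i'}^\h(\cP_c\bar\Delta\cZ)_l\Vert_2^2\Big)^{q/2}\le\Lambda\theta^{q/2}\Sigma_g .
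\]
The columns obey the same bound, by exchanging $(\mathbf A_l,\alpha_i)$ with $(\mathbf B_l,\beta_j)$. Multiply by $\omega_g$, sum over $g$, and use \eqref{eq:Sigma} and \eqref{eq:Lambda}:
\[
\E\mix{\cP_c\bar\Delta\cZ}^q\le4\Lambda(\gamma\theta)^{q/2}\mix{\cZ}^q\le\varepsilon^q\mix{\cZ}^q .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Zero rows of $\T$ affect neither the program nor $\Gamma=\Gamma(\T)$, so we assume that there are none.

\emph{Step 1: the tensor.} For $\y\in\C^{n_3}$, let
\[
\phi(\y)=\min\Big\{\max_l\Big(\sum_k|\w_k(l)|^2\Big)^{1/2}\ :\ \T^\h\w_k=y_k\e_k\text{ for all }k\Big\}.
\]
This is a norm, and $\Gamma$ is the maximum of $\phi^2$ on $\mathbb K=\{\T^\h\z:\Vert\z\Vert_\infty\le1\}$. The support function of $\mathbb K$ is $\x\mapsto\Vert\T\x\Vert_1$.

Let $O$ be the dense set of vectors $\x$ for which $\T\x$ has no zero entry. Put $\mathbb Y=\{\T^\h\sgn(\T\x):\x\in O\}\subset\mathbb K$, where $\sgn$ is the entrywise complex sign. For $\x\in O$ we have $\langle\T^\h\sgn(\T\x),\x\rangle=\Vert\T\x\Vert_1$. So the support functions of $\mathbb Y$ and $\mathbb K$ agree on $O$, and by continuity they agree everywhere. Thus $\mathbb K$ is the closed convex hull of $\mathbb Y$. Since $\phi$ is convex and continuous, we can choose $\x\in O$ so that $\z=\sgn(\T\x)$ and $\y=\T^\h\z$ satisfy
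\[
\phi(\y)^2\ge\Gamma/2 .
\]
In particular, $y_{k_0}\ne0$ for some $k_0$.

Choose $r$ disjoint blocks $I\subset[n]$ of size $b$, and let $\mathbf A=b^{-1}\sum_I\mathbf 1_I\mathbf 1_I^{\mathrm T}$. This is an orthogonal projection of rank $r$. Define $\cM_k=x_k\mathbf A$. Then $T(\cM)_l=(\T\x)_l\mathbf A$ has rank $r$, and all leverage scores are at most $1/b=\mu r/n$.

\emph{Step 2: a certificate produces a lift.} Suppose that $\cM$ solves \eqref{eq:prog}. By first-order optimality, there is a subgradient $\cF$ of $\Vert\cdot\Vert_*$ at $T(\cM)$ such that $T^\h\cF$ is supported on $\Omega$. Its slices satisfy $\Vert\cF_l\Vert\le1$ and $\cF_l\mathbf A=z_l\mathbf A$. So, for a row $i$ in a block $I$,
\begin{equation}\label{eq:row}
\sum_{j\in I}\cF_{ij:}=\z,\qquad\sum_{j\in I}|\cF_{ijl}|^2\le1\quad\text{for all }l .
\end{equation}
Let $J_k=\{j\in I:(i,j,k)\in\Omega\}$. Applying $\T^\h$ to the first identity gives $\sum_{j\in J_k}(T^\h\cF)_{ijk}=y_k$. In particular, $J_{k_0}$ is not empty.

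Suppose in addition that the sets $J_k$ are pairwise disjoint. Then, for $j\in J_k$, the tube $\T^\h\cF_{ij:}$ is a multiple of $\e_k$. Hence $\w_k=\sum_{j\in J_k}\cF_{ij:}$ satisfies $\T^\h\w_k=y_k\e_k$. By Cauchy--Schwarz and \eqref{eq:row},
\[
\frac\Gamma2\le\phi(\y)^2\le\max_l\sum_k|J_k|\sum_{j\in J_k}|\cF_{ijl}|^2\le\max_k|J_k| .
\]

Optimality of $\cM$ thus forces both of the following events in each of the $rb=n/\mu$ rows that lie in a block:
\begin{enumerate}[label=(\roman*)]
\item $J_{k_0}\ne\emptyset$;
\item two of the sets $J_k$ intersect, or $\max_k|J_k|\ge\Gamma/2$.
\end{enumerate}
Events that belong to different rows are independent.

\emph{Step 3: probabilities.} Put $\Gamma'=\min\{\Gamma,\sqrt b/n_3\}$ and $\ell=\log(rb)$. Then \eqref{eq:lower} reads $pb\le(\Gamma'+\ell)/36$.

Suppose first that $\Gamma'\le8\ell$, so that $pb\le\ell/4$. Here we use the missed-row argument of \cite{CT}. Since $p\le1/2$, event (i) fails in a given row with probability $(1-p)^b\ge e^{-2pb}\ge(rb)^{-1/2}$. So it holds in all $rb$ rows with probability at most $e^{-\sqrt{rb}}$.

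Suppose now that $\Gamma'>8\ell$. Then $pb\le\Gamma'/32$. Also $\Gamma'>8\log2>5$, and hence $n_3\le\sqrt b/5$. In a given row, two of the sets $J_k$ intersect with probability at most $bn_3^2p^2/2\le1/2048$. Moreover,
\[
\mathbb P\big(|J_k|\ge\Gamma/2\big)\le e^{-\Gamma'/2}\,\E e^{|J_k|}\le e^{2pb-\Gamma'/2}\le e^{-\Gamma'/4}\le b^{-2}.
\]
So (ii) has probability at most $1/2048+n_3b^{-2}<1/e$ in each row. It holds in all rows with probability at most $e^{-rb}\le e^{-\sqrt{rb}}$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We construct chains by the entrywise golfing scheme of \cite{Gross,Recht}, choosing new lifts at every step. We keep $\theta$ and $K$ from Appendix~\ref{app:main}, and we use the following inequality.

\begin{theorem}[Matrix Bernstein inequality \cite{Tropp}]\label{thm:bern}
Let $\mathbf Y_u$ be independent centered $m_1\times m_2$ random matrices with $\Vert\mathbf Y_u\Vert\le R$. Suppose that $\Vert\sum_u\E\mathbf Y_u\mathbf Y_u^\h\Vert$ and $\Vert\sum_u\E\mathbf Y_u^\h\mathbf Y_u\Vert$ are at most $v$. Then, for $x>0$, we have $\Vert\sum_u\mathbf Y_u\Vert\le\sqrt{2vx}+Rx$ with probability at least $1-(m_1+m_2)e^{-x}$.
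\end{theorem}

Put $\Gamma=\Gamma(\T)$ and
\[
\zeta=\theta+n_{(1)}\Vert\cE\Vert_\infty^2,\qquad\eta=\sqrt{\zeta/n_{(1)}},\qquad p'=p/K,\qquad\varepsilon=\Gamma\zeta K/p' .
\]
For large $c_0$ we have $\varepsilon\le10^{-3}$. Slice-wise incoherence implies $\zeta\ge\theta\ge1/n_{(1)}$, so $\max\{\Vert\cE\Vert_\infty,1/D\}\le\eta\le\zeta$. Hence every test tensor satisfies $\Vert\PS\cG_0\Vert_\infty\le\eta$. Since $1-(1-p')^K\le p$, we may assume that $\Omega$ contains independent sets $\Omega_1,\dots,\Omega_K\sim\mathrm{Ber}(p')$.

Given $\cG_{t-1}$, let $\alpha=\Vert\PS\cG_{t-1}\Vert_\infty$. For each $(i,j)$, choose a lift $(\w_{ijk})_k$ of the tube $(\PS\cG_{t-1})_{ij:}$ with $\sum_k|\w_{ijk}(l)|^2\le\Gamma\alpha^2$ for all $l$. This choice depends only on $\cG_0$ and $\Omega_1,\dots,\Omega_{t-1}$. Define
\[
(\cG_t)_{ij:}=\sum_k\Big(1-\frac{\mathbf 1\{(i,j,k)\in\Omega_t\}}{p'}\Big)\w_{ijk}.
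\]
Then $T^\h(\cG_t-\PS\cG_{t-1})$ is supported on $\Omega_t$.

Condition on the earlier sets. Each slice of $\cG_t$ is a sum as in Theorem~\ref{thm:bern}, with $R=\sqrt\Gamma\alpha/p'$ and $v=n_{(1)}\Gamma\alpha^2/p'$.

An entry of $\PS\cG_t$ equals $\langle\PS\e_{ijl},\cG_t\rangle$. The tensor $\PS\e_{ijl}$ is supported on slice $l$, and $\Vert\PS\e_{ijl}\Vert_{\mathrm F}^2\le u_{il}+v_{jl}\le2\theta$. Its entries are inner products of two such tensors, so they have modulus at most $2\theta$. Thus each entry of $\PS\cG_t$ is a scalar sum as in Theorem~\ref{thm:bern}, with $R=2\theta\sqrt\Gamma\alpha/p'$ and $v=2\theta\Gamma\alpha^2/p'$.

Take $x=4K$, and use $\Gamma\ge1$, $n_{(1)}=\zeta/\eta^2$ and $\theta,\eta\le\zeta$. Except with probability $(D+2n_1n_2N_3)e^{-4K}\le D^2e^{-4K}$,
\[
\Vert\cG_t\Vert\le\big(\sqrt{8\varepsilon}+4\varepsilon\big)\frac\alpha\eta\le\frac\alpha{4\eta},\qquad
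\Vert\PS\cG_t\Vert_\infty\le\big(4\sqrt\varepsilon+8\varepsilon\big)\alpha\le\frac\alpha4 .
\]
By \eqref{eq:K}, these bounds hold for all $t$ and all test tensors with probability at least $1-\delta$. Induction then gives $\Vert\PS\cG_t\Vert_\infty\le4^{-t}\eta$ and $\Vert\cG_t\Vert\le4^{-t}$. Proposition~\ref{prop:opt} completes the proof. \qed

\section{Bounding the Lifting Constants}\label{app:const}

\subsection{Proof of Proposition~\ref{prop:basic}}

(a) Let $\mathbf t=\T\e_1$ and $\z=\sgn(\mathbf t)$, with $\sgn0=0$. Every lift of $\z$ has $\mathbf t^\h\w_1=\Vert\mathbf t\Vert_1$, so $\Vert\w_1\Vert_\infty\ge1$. Thus $\Gamma\ge1$.

The family $(\Q_k\z)_k$ is a lift of $\z$, so \eqref{eq:C1} alone implies $\gamma\ge\Gamma\ge1$. For single slices, \eqref{eq:C2} therefore follows from \eqref{eq:C1}. Finally, \eqref{eq:C1} for a partition $\Pi$ implies \eqref{eq:C1} for single slices, with the weight $\pi_{gh}/|h|$ assigned to each pair $l\in g$, $l'\in h$.

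(b) Put $\Q_k=\mathbf L^\h\e_k\e_k^\h\T^\h$, so that $\T^\h\Q_k=\e_k\e_k^\h\T^\h$. With $\mathbf N_l=\T\diag(\mathbf L\e_l)$, we have
\begin{equation}\label{eq:explicit}
(\Q_k\z)_l=\overline{L_{kl}}\,(\T^\h\z)_k,\qquad\sum_k|(\Q_k\z)_l|^2=\Vert\mathbf N_l^\h\z\Vert_2^2 .
\end{equation}
The complex little Grothendieck theorem \cite[Section 5]{Pisier} states that, for every matrix $\mathbf B$, there is a probability vector $\lambda$ such that $\Vert\mathbf B\z\Vert_2^2\le\frac4\pi\Vert\mathbf B\Vert_{\infty\mapsto2}^2\sum_{l'}\lambda_{l'}|z_{l'}|^2$ for all $\z$. Apply it to each $\mathbf N_l^\h$, and use $\Vert\mathbf N_l^\h\Vert_{\infty\mapsto2}=\Vert\mathbf N_l\Vert_{2\mapsto1}$. This gives \eqref{eq:C1} for single slices with the claimed constant, and \eqref{eq:C2} follows as in (a). For square $\T$, the family $(\Q_k\z)_k$ is the only lift of $\z$, so \eqref{eq:explicit} gives the formula for $\Gamma$.

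(c) Take $\mathbf L=\T^\dag$ in \eqref{eq:explicit}. Then
\[
\sum_k|(\Q_k\z)_l|^2\le\Vert\T^\dag\Vert_\infty^2\Vert\T\Vert^2\Vert\z\Vert_2^2,\qquad|(\Q_k\z)_l|\le\Vert\T^\dag\Vert_\infty\Vert\T\Vert_\infty\Vert\z\Vert_1 .
\]
So $\ga$ is at most the larger of $N_3\Vert\T^\dag\Vert_\infty^2\Vert\T\Vert^2$ and $N_3\Vert\T^\dag\Vert_\infty\Vert\T\Vert_\infty$. The first number is at most $\Vert\T\Vert^2\rho$, and the second is at most $\rho$. For a tight frame they are equal, because $\T^\dag=\T^\h/\Vert\T\Vert^2$.

(d) Rescaling the columns multiplies both sides of $\T^\h\w_k=\e_k\e_k^\h\T^\h\z$ by the same invertible diagonal matrix. So the lifts do not change. For a stacked transform, take $\Q_k$ and $\pi$ block diagonal, with the blocks supplied by the components. \qed

\subsection{Proof of Proposition~\ref{prop:bad}}

Let $\T_1$ be a real orthogonal matrix of order $s$ whose first column is
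\[
\frac1{\sqrt{2(s-1)}}\big(\sqrt{s-1},1,\dots,1\big)^{\mathrm T}.
\]
Write $\kappa=2^t$, let $\mathbf J$ denote an all-ones matrix, and put $\mathbf H=(\frac12\mathbf J_4-\mathbf I_4)^{\otimes t}$. The matrix $\mathbf H$ has order $\kappa^2$ and is symmetric and orthogonal. Its entries are $\pm1/\kappa$, and $\mathbf H\mathbf 1=\mathbf 1$. Define
\[
\T_2=\mathbf H+(\kappa-1)\kappa^{-2}\mathbf J,\qquad\text{so that}\qquad\T_2^{-1}=\mathbf H+(\kappa^{-1}-1)\kappa^{-2}\mathbf J .
\]
The matrix $\T_2$ multiplies $\mathbf 1$ by $\kappa$ and acts orthogonally on $\mathbf 1^\perp$. The entries of $\T_2$ and $\T_2^{-1}$ have modulus at most $2/\kappa$. Hence $\T=\T_1\otimes\T_2$ has $\sigma_{\min}(\T)=1$, $\Vert\T\Vert=\kappa$ and $\rho(\T)\le\kappa^2s\,(2/\kappa)^2=4s$.

To bound $\Gamma$ from below, take $\z=\mathbf 1$ and $l=1$ in \eqref{eq:explicit}. The sum $\sum_k|(\T^{-1})_{k1}|^2|(\T^\h\mathbf 1)_k|^2$ is the product of the corresponding sums for $\T_1$ and $\T_2$. For $\T_1$, the term $k=1$ alone equals $\frac14(1+\sqrt{s-1})^2\ge s/4$. For $\T_2$, the sum equals
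\[
\kappa^2\Vert\T_2^{-1}\e_1\Vert_2^2=\kappa^2(1-\kappa^{-2}+\kappa^{-4})\ge\tfrac34\kappa^2 .
\]
Therefore $\Gamma(\T)\ge\frac3{16}\kappa^2s\ge\kappa^2s/6$. \qed

\section{Limitations}\label{app:lim}

\begin{itemize}
\item For square transforms, the upper bound contains the product of $\Gamma$ and a logarithm, while the lower bound contains their sum. We have not closed this gap when $\Gamma$ is unbounded. For slim transforms with unbounded $\mu r$, we do not know whether $\Gamma$ can replace $\gs$ in Theorem~\ref{thm:main}.
\item The converse detects the full value of $\Gamma$ only when $n\ge\mu r(n_3\Gamma)^2$. It concerns Program~\eqref{eq:prog} and does not restrict other estimators.
\item The bounds for wavelets and framelets require slice-wise incoherence. Under the averaged condition of \cite{GCCJ} alone, the applicable bound is Corollary~\ref{cor:old}.
\end{itemize}

\end{document}
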